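\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bE}{\boldsymbol{E}}
\newcommand{\calA}{{\cal A}}
\newcommand{\calD}{{\cal D}}
\newcommand{\calH}{{\cal H}}
\newcommand{\calN}{{\cal N}}
\newcommand{\calO}{{\cal O}}
\newcommand{\calS}{{\cal S}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\PFA}{P_{\mathrm{FA}}}
\newcommand{\PMD}{P_{\mathrm{MD}}}
\allowdisplaybreaks

\begin{document}
\title{Exactly Optimal Correlators and Waveforms\\ for Mismatched Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the joint design of a power-limited waveform and a correlation
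detector in white background noise and signal-induced noise. Earlier work found
that designs with few levels maximize a Chernoff exponent. We prove finite-level
theorems for the exact minimizers of the missed-detection probability.

The noises may be non-Gaussian and asymmetric. We assume regular moment
generating functions, regular tails no lighter than Gaussian, exponentially
small error probabilities, and a condition that excludes pulses. The last
condition holds whenever both tails of the total noise are heavier than
Gaussian. Then, for all large sample sizes, every optimal waveform is
proportional to its correlator, and its number of levels is at most the number
of minimizers, with multiplicity, of a function of one variable.

When the background noise is also Gaussian and the false-alarm level is
$e^{-nE_0}$, we find the minimum missed-detection probability up to a factor
$1+o(1)$, and two levels attain it to that accuracy. For Gaussian background
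noise and symmetric signal-induced noise, the exact optimum generically has at
most two magnitudes, but special noises and false-alarm levels force any
prescribed number. Finally, for a class of symmetric signal-induced noises that
includes the binary and uniform ones, in Gaussian background noise, a single
pulse is exactly optimal at every sample size once the detection margin exceeds
a constant.
\end{abstract}

\section{Introduction}

Detection in non-Gaussian noise is a classical subject \cite{Kassam}, and much
of its literature concerns detectors that tolerate an imperfect model
\cite{KP}. Mismatch also arises when the model is known but the likelihood ratio
is too costly to compute. The receiver is then restricted to a simple
statistic, such as a correlation, and one asks for the best weights and the
best transmitted waveform. The hypotheses are
\begin{align*}
\calH_0:&\quad Y_t=N_t, & t&=1,\ldots,n,\\
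\calH_1:&\quad Y_t=s_t+Z_t+N_t, & t&=1,\ldots,n,
\end{align*}
where the background noise $\{N_t\}$ and the signal-induced noise $\{Z_t\}$ are
independent, zero-mean IID processes. The detector compares $\sum_tw_tY_t$ with
a threshold. The aim is a small missed-detection (MD) probability under a
false-alarm (FA) constraint.

Following a study of optical receivers \cite{M21}, Merhav \cite{M22} posed this
problem for Gaussian $N_t$ and symmetric $Z_t$. His Theorem 2 states that the MD
exponent is maximized by a proportional signal and correlator with at most two
magnitudes. Let $C$ be the cumulant generating function (CGF) of $Z_t$. His
design has constant magnitude if $C(\sqrt{p})$ is convex in $p$, and is a single
pulse if $C(\sqrt p)$ is concave. Marciano and Merhav \cite{MM} allowed
symmetric non-Gaussian $N_t$, assuming bounded amplitudes. They reduced the
correlator to three values by linear programming, and concluded that a balanced
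ternary design is optimal. They also treated detectors with an energy term,
which we do not consider.

Both papers optimize Chernoff exponents, mainly over limiting empirical
distributions. An exponent cannot identify the best design, since it is
unaffected by small changes in all the weights. It is therefore consistent with
these results that the true optimum has $n$ different levels and is better than
every few-level design by an unbounded factor. We work with the true error
probabilities and obtain the following results. Items 1--3 use the regularity
assumptions A1--A3 below, and items 2--3 require positive error exponents.
\begin{enumerate}
\item The optimal exponent over \emph{all} sequences of designs is attained with
two values (Theorem \ref{t:exp}). Symmetry, amplitude bounds and limiting
distributions are not assumed.
\item Under a condition that excludes pulses, every \emph{exact} optimizer has a
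bounded number of levels for all large $n$ (Theorem \ref{t:main}, our main
result). For example, for Laplacian $Z_t$ and Gaussian or Laplacian $N_t$, the
optimal signals are precisely those of constant magnitude and full power.
\item Let $N_t$ be Gaussian, and keep that condition. At FA level $e^{-nE_0}$,
two values are optimal up to a factor $1+o(1)$ (Theorem \ref{t:sharp}). For
generic symmetric $Z_t$, the exact optimum has at most two magnitudes (Theorem
\ref{t:generic}). However, any number $\ell\ge2$ of magnitudes can be necessary,
with equality in the bound of Theorem \ref{t:main} (Theorem \ref{t:many}). The
same construction shows that balanced ternary designs can lose in the exponent,
so that conclusion of \cite{MM} does not hold in general.
\item If $N_t$ is Gaussian, $Z_t$ is symmetric and non-Gaussian, and $C(\sqrt p)$
is concave, then single pulses are the only optimizers once the detection margin
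exceeds a constant independent of $n$ (Theorem \ref{t:pulse}).
\end{enumerate}

Several of our tools are classical. They include exponential tilting \cite{DZ},
saddle-point estimates \cite{Daniels,BR}, and the use of analyticity to obtain a
finite support \cite{Smith}. Convexity properties of $C(\sqrt p)$ were used to
compare large-deviation rates of projections in \cite{BK,GKR}. That extremal
tail probabilities can force few distinct coefficients is known for Gaussian
quadratic forms \cite{SB}. The main work here is to exclude even one stray
weight, and then to show that weights with a common limit take only boundedly
many exact values.

Section \ref{s:pre} gives the assumptions and two estimates. Section
\ref{s:exp} determines the exponent, and Section \ref{s:main} proves the main
theorem. Sections \ref{s:gauss} and \ref{s:pulse} treat Gaussian background
noise.

\section{Assumptions and Preliminaries}\label{s:pre}

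Put $X_0=N$ and $X_1=-(N+Z)$, and let $\bX_j$ be a vector of $n$ independent
copies of $X_j$. Write $M_j(z)=\bE e^{zX_j}$ and $C_j=\ln M_j$. Until Section
\ref{s:pulse} we assume the following for $j=0,1$.
\begin{description}
\item[A1.] The interval $\calD_j=\{v\in\mathbb R:\ C_j(v)<\infty\}$ is open.
\item[A2.] For each compact subset of $\calD_j$ there are $c,\delta>0$ such that
$|M_j(v+iy)|\le c(1+|y|)^{-\delta}$ for all $v$ in that subset and all real $y$.
\item[A3.] The limits
$\tau_j^\pm=\lim_{x\to\infty}x^2/(-2\ln\Pr\{\pm X_j>x\})$ exist in $(0,\infty]$.
\end{description}
These hold, for example, if $N$ is Gaussian or Laplacian and $Z$ is Gaussian,
Laplacian or bounded. We call a tail \emph{heavier than Gaussian} if its $\tau$
is infinite. By A2, $X_j$ has no atoms. By A3 and Laplace's method,
$C_j(v)/v^2\to\tau_j^\pm/2$ as $v\to\pm\infty$. Hence $C_j(v)\ge cv^2$ for all
$v$. Here and below, $c$ is a positive constant that may change between
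occurrences.

A \emph{design} is a triple $(\bs,\bw,T)$ with $\|\bs\|^2\le nP_s$ and
$\bw\ne0$. Its error probabilities are
\[
\PFA=\Pr\{\ip{\bw}{\bX_0}\ge T\},\qquad
\PMD=\Pr\{\ip{\bw}{\bX_1}>\ip{\bw}{\bs}-T\}.
\]
Fix levels $\alpha_n\in(0,1)$ with $-\frac1n\ln\alpha_n\to E_0\in(0,\infty)$. A
design is \emph{admissible} if $\PFA\le\alpha_n$. Let $\beta_n$ be the minimum
of $\PMD$ over admissible designs, and call a design \emph{optimal} if it attains
this minimum. The minimum exists by continuity and compactness, and it lies in
$(0,1)$ by A3. Unless stated otherwise, designs are scaled so that $\|\bw\|^2=n$.

Define the quantiles $q_j(\bw,\gamma)=\min\{x:\Pr\{\ip{\bw}{\bX_j}>x\}\le\gamma\}$.
Every admissible design satisfies
\begin{equation}\label{e:feas}
q_0(\bw,\alpha_n)+q_1(\bw,\PMD)\le\ip{\bw}{\bs}\le\sqrt{nP_s}\,\|\bw\|.
\end{equation}

We must allow energy to escape into a few large weights. If $\|\bw\|^2=n$, then
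along a subsequence the measures $\frac1n\sum_t(1+w_t^2)\delta_{w_t}$ converge
weakly on $[-\infty,\infty]$. The limit has the form
$(1+w^2)\nu+\eta^+\delta_{\infty}+\eta^-\delta_{-\infty}$, where $\nu$ is a
probability measure on $\mathbb R$. We call $\pi=(\nu,\eta^+,\eta^-)$ the
\emph{profile} of the subsequence. If $F(w)/w^2\to F^\pm$ as $w\to\pm\infty$, set
\[
\pi[F]=\int F\dd\nu+\eta^+F^++\eta^-F^-,\qquad 0\cdot\infty=0.
\]
Thus $\pi[w^2]=1$. Put $\Lambda_j(\lambda)=\pi[C_j(\lambda w)]$, so that
$\Lambda_j(\lambda)\ge c\lambda^2$. For the rest of this section we drop the
index $j$.

We shall also use the clipped variables $\xi=\min\{wX,R(1+w^2)\}$, where $R>0$,
and their CGFs $c_R(\lambda,w)=\ln\bE e^{\lambda\xi}$, where $\lambda>0$. The
function $c_R$ is continuous and increases to $C(\lambda w)$ as $R\to\infty$. It
satisfies
\begin{gather}
-\lambda|w|\bE|X|\le c_R(\lambda,w)\le\lambda R(1+w^2),\label{e:clip1}\\
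\lim_{w\to\pm\infty}\frac{c_R(\lambda,w)}{w^2}
=\max_{0\le x\le R}\Big[\lambda x-\frac{x^2}{2\tau^\pm}\Big].\label{e:clip2}
\end{gather}
To obtain (\ref{e:clip2}), substitute $y=xw^2$ in
$\bE e^{\lambda\xi}=\int_{-\infty}^{R(1+w^2)}\lambda e^{\lambda y}\Pr\{wX>y\}\dd y$
and use A3. The right side of (\ref{e:clip2}) is differentiable in $\lambda>0$,
and it increases to $\lambda^2\tau^\pm/2$ as $R\to\infty$.

\begin{lemma}\label{l:lower}
Let a sequence $\bw$ have profile $\pi$, and let $E$ be finite with
$0<E\le\liminf(-\frac1n\ln\gamma_n)$. If $\rho=\liminf q(\bw,\gamma_n)/n<\infty$,
then $(E+\Lambda(\lambda))/\lambda\le\rho$ for some $\lambda>0$.
\end{lemma}

\noindent{\em Proof.}
We have $\ip{\bw}{\bX}\ge\sum_t\xi_t$. The CGF of $\sum_t\xi_t$, divided by $n$,
converges to $\Lambda_R(\lambda)=\pi[c_R(\lambda,w)]$. This function is finite,
convex and differentiable for $\lambda>0$, and $\Lambda_R(0+)=0$. Under the law
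tilted by $\exp(\lambda\sum_t\xi_t)$, Chernoff's bound shows that
$\frac1n\sum_t\xi_t\to\Lambda_R'(\lambda)$ in probability. Undoing the tilt
gives, for every $\epsilon>0$,
\[
\liminf\frac1n\ln\Pr\{\ip{\bw}{\bX}>n(\Lambda_R'(\lambda)-\epsilon)\}\ge-d(\lambda),
\qquad d(\lambda)=\lambda\Lambda_R'(\lambda)-\Lambda_R(\lambda).
\]
Therefore, whenever $d(\lambda)<E$,
\[
\rho\ge\Lambda_R'(\lambda)=\frac{E+\Lambda_R(\lambda)}{\lambda}-\frac{E-d(\lambda)}{\lambda}.
\]
The function $d$ is continuous and non-decreasing, with $d(0+)=0$. Let $\lambda$
increase to $\sup\{\lambda:d(\lambda)<E\}$. The last fraction tends to zero,
whether this supremum is finite or not. So there is $\lambda_R$ with
$(E+\Lambda_R(\lambda_R))/\lambda_R\le\rho+1/R$.

Now let $R\to\infty$. By (\ref{e:clip1}), $\lambda_R$ stays away from zero. The
ratio $\Lambda_R(\lambda)/\lambda$ is non-decreasing in both $\lambda$ and $R$,
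and its limit in $R$ is $\Lambda(\lambda)/\lambda\ge c\lambda$. Hence $\lambda_R$
stays bounded. If $\lambda$ is a limit point, the same monotonicity gives
$E/\lambda+\Lambda(\lambda')/\lambda'\le\rho$ for $0<\lambda'<\lambda$. Let
$\lambda'\uparrow\lambda$ and use monotone convergence. $\Box$

\medskip
The second estimate is a form of the saddle-point method \cite{Daniels,BR}.

\begin{lemma}\label{l:saddle}
Let $\lambda>0$, and let $J\ni0$ be a compact interval with
$\lambda J\subset\calD$. Let $\bb\in J^n$ have empirical distributions converging
to $\nu\ne\delta_0$, and put $\Lambda(\mu)=\int C(\mu w)\dd\nu$. Suppose that
$x_n/n\to\Lambda'(\lambda)$, and let $\mu_n$ attain
$I_n=\max_\mu[\mu x_n-\sum_tC(\mu b_t)]$. Let $h_n$ be continuous on the line
$z=\mu_n+iy$, with $|h_n(z)|\le c(1+|y|)^k$ for fixed $c,k$, and with
$h_n(\mu_n+iu/\sqrt n)\to h$ for each real $u$. Then $\mu_n\to\lambda$ and
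\begin{equation}\label{e:saddle}
\frac1{2\pi}\int h_n(z)e^{-zx_n}\prod_tM(zb_t)\dd y
=(h+o(1))\frac{e^{-I_n}}{\sqrt{2\pi n\Lambda''(\lambda)}}.
\end{equation}
If $-\frac1n\ln\gamma_n\to\lambda\Lambda'(\lambda)-\Lambda(\lambda)$, then
$q=q(\bb,\gamma_n)$ satisfies $q/n\to\Lambda'(\lambda)$. For large $n$,
$\ip{\bb}{\bX}$ has a continuous density that is positive at $q$. Moreover,
\begin{equation}\label{e:hazard}
\Pr\{\ip{\bb}{\bX}>q+y\}=\gamma_ne^{-(\lambda+o(1))y},
\end{equation}
uniformly in any range $|y|\le o(n)$.
\end{lemma}

\noindent{\em Proof.}
Near $\lambda$, the functions $\frac1n\sum_tC(\mu b_t)$ converge to
$\Lambda(\mu)$ with all derivatives, and $\Lambda''>0$. Thus $\mu_n\to\lambda$.
For $v$ in a compact subset of $\calD$, we have
$|M(v+iy)|/M(v)\le(1+y^2)^{-c}$. This follows from $C''>0$ for small $y$, from A2
for large $y$, and from compactness and the absence of atoms in between. A
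positive fraction of the $b_t$ are bounded away from zero, so
\begin{equation}\label{e:decay}
\prod_t\frac{|M(zb_t)|}{M(\mu_nb_t)}\le(1+cy^2)^{-cn}.
\end{equation}
Put $y=u/\sqrt n$. By Taylor's theorem, the integrand times $e^{I_n}$ tends to
$he^{-\Lambda''(\lambda)u^2/2}$. By (\ref{e:decay}) and Bernoulli's inequality,
it is dominated by a multiple of $1/(1+u^2)$ for large $n$. This proves
(\ref{e:saddle}).

By Laplace inversion, $h_n=1$ gives the density of $\ip{\bb}{\bX}$ at $x_n$, and
$h_n=1/z$ gives its tail. So the tail has exponent
$\lambda\Lambda'(\lambda)-\Lambda(\lambda)$, which is strictly increasing in
$\lambda$. Applying this at $\lambda\pm\epsilon$ shows that
$q/n\to\Lambda'(\lambda)$. The ratio of the density to the tail tends to
$\lambda$ along every sequence $x_n=q+o(n)$. Integrating this ratio gives
(\ref{e:hazard}). $\Box$

\section{Optimum Exponent over All Designs}\label{s:exp}

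For a pair $\lambda=(\lambda_0,\lambda_1)$ of positive numbers, define
\[
\Phi_\lambda(w)=\frac{C_0(\lambda_0w)}{\lambda_0}+\frac{C_1(\lambda_1w)}{\lambda_1},
\qquad
\Psi_\lambda(w)=\Phi_\lambda(w)-\frac{\sqrt{P_s}}2\,w^2,
\]
and
\begin{equation}\label{e:E1}
E_1=\sup_\lambda\ \lambda_1\Big[\sqrt{P_s}-\frac{E_0}{\lambda_0}
-\inf_{W:\ \bE W^2=1}\bE\Phi_\lambda(W)\Big].
\end{equation}
Letting $\lambda_1\to0$ shows that $E_1\ge0$, and $C_1(v)\ge cv^2$ shows that
$E_1<\infty$. A \emph{maximizer} will mean a pair $\lambda$ that attains
(\ref{e:E1}).

\begin{theorem}\label{t:exp}
Under A1--A3, $-\frac1n\ln\beta_n\to E_1$. This exponent is attained by admissible
designs in which $\bs$ is proportional to $\bw$ and takes at most two values,
which may depend on $n$.
\end{theorem}

The direct part is the Chernoff argument of \cite{M22,MM}. Eliminating the
threshold leaves a single moment constraint, which is why two values suffice.

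\medskip
\noindent{\em Proof of Theorem \ref{t:exp}.}
By Jensen's inequality, the infimum in (\ref{e:E1}) is the value at $p=1$ of the
lower convex envelope of $\min\{\Phi_\lambda(\sqrt p),\Phi_\lambda(-\sqrt p)\}$.
In one variable, this envelope is the infimum over convex combinations of two
points \cite[Corollary 17.1.5]{Rock}. So we may restrict $W$ to two values.

Fix $\lambda$ and such a $W$ with $\bE\Phi_\lambda(W)<\infty$. Let $\bw$ take the
values of $W$ with the corresponding limiting frequencies, and put
\[
\bs=\sqrt{nP_s}\,\frac{\bw}{\|\bw\|},\qquad
T=\frac{-\ln\alpha_n+\sum_tC_0(\lambda_0w_t)}{\lambda_0}.
\]
Chernoff's bound gives $\PFA\le\alpha_n$ and an MD exponent of at least
$\lambda_1[\sqrt{P_s}-E_0/\lambda_0-\bE\Phi_\lambda(W)]$. A diagonal choice of
$(\lambda,W)$ gives an exponent of at least $E_1$.

For the converse, we first note that every $\lambda$ and every triple
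$\pi=(\nu,\eta^+,\eta^-)$ with $0<\pi[w^2]<\infty$ satisfy
\begin{equation}\label{e:basic}
\frac{E_0}{\lambda_0}+\frac{E_1}{\lambda_1}+\pi[\Phi_\lambda]\ge\sqrt{P_s\,\pi[w^2]}.
\end{equation}
Indeed, since $\Phi_{a\lambda}(w/a)=\Phi_\lambda(w)/a$, we may assume
$\pi[w^2]=1$. If $\eta=\eta^++\eta^-$ is zero, (\ref{e:basic}) follows from
(\ref{e:E1}). Otherwise apply that case to
$(1-\epsilon)\nu+\epsilon(\eta^+\delta_a+\eta^-\delta_{-a})/\eta$, where
$\epsilon a^2=\eta+\epsilon(1-\eta)$, and let $\epsilon\to0$.

Now take any subsequence of admissible designs with
$\liminf(-\frac1n\ln\PMD)\ge E>0$, and extract a profile $\pi$. By (\ref{e:feas})
and Lemma \ref{l:lower}, some $\lambda$ satisfies
\begin{equation}\label{e:conv}
\frac{E_0}{\lambda_0}+\frac{E}{\lambda_1}+\pi[\Phi_\lambda]\le\sqrt{P_s}.
\end{equation}
Comparison with (\ref{e:basic}) gives $E\le E_1$. $\Box$

\medskip
Call $(\lambda,\pi)$ \emph{extremal} if $\pi[w^2]=1$ and equality holds in
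(\ref{e:basic}). The approximation just used shows that $\lambda$ is then a
maximizer. If $E_1>0$, then by (\ref{e:conv}) every profile of an admissible
sequence with MD exponent $E_1$ belongs to an extremal pair. For an extremal
pair, apply (\ref{e:basic}) to $(1-\epsilon)\pi+\epsilon\delta_u$ and
differentiate at $\epsilon=0$. This gives
\begin{equation}\label{e:support}
\Psi_\lambda(u)\ge\pi[\Psi_\lambda]\qquad\text{for all real }u.
\end{equation}

\noindent{\em Comment 1.}
Assumption A3 cannot simply be omitted. Let $N\sim\calN(0,\sigma^2)$, and let $Z$
take the values $\pm z_k$, where $z_k=2^{4^k}$, with probabilities proportional
to $e^{-z_k}$. Then A1 and A2 hold, with $\calD_1=(-1,1)$. Suppose that
$\theta=\sqrt{P_s}-\sigma\sqrt{2E_0}>0$. For $n=z_k^3$, a single pulse has MD
probability at most $\Pr\{N>(\theta-o(1))\sqrt n\}+O(e^{-n^{4/3}})$. Its exponent
along this subsequence is at least $\theta^2/(2\sigma^2)$. This exceeds $E_1$,
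because $C(v)\ge cv^2$.

\section{Joint Optimization at a Finite Sample Size}\label{s:main}

We now assume that $E_1>0$, so that extremal pairs exist. We also impose the
following condition.
\begin{description}
\item[A4.] Every maximizer satisfies
$\lambda_0\tau_0^\pm+\lambda_1\tau_1^\pm>\sqrt{P_s}$ for both signs.
\end{description}
Condition A4 is automatic if both tails of $N+Z$ are heavier than Gaussian. It
says that $\Psi_\lambda(w)/w^2$ has positive limits at $\pm\infty$, so that very
large weights are wasteful.

Under A4, $\Psi_\lambda$ is analytic on the open interval where it is finite, and
it tends to infinity at both ends of that interval. Its set $\calS(\lambda)$ of
global minimizers is therefore finite. Each $a\in\calS(\lambda)$ is a zero of
$\Psi_\lambda'$ of some finite order $m(a)$, and $m(a)=1$ exactly when
$\Psi_\lambda''(a)>0$. Put
\[
\ell(\lambda)=\sum_{a\in\calS(\lambda)}m(a),\qquad
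\ell_+(\lambda)=\sum_{a\in\calS(\lambda),\ a\ge0}m(a).
\]
By (\ref{e:support}) and A4, every extremal pair satisfies
\begin{equation}\label{e:nu}
\eta^+=\eta^-=0,\qquad \nu(\calS(\lambda))=1,\qquad \int w^2\dd\nu=1.
\end{equation}

\begin{theorem}\label{t:main}
Assume A1--A4 and $E_1>0$. There are a maximizer $\lambda$ and an integer $n_0$
such that, for $n\ge n_0$, every optimal design has $\bs=\sqrt{P_s}\,\bw$, and
$w_1,\ldots,w_n$ take at most $\ell(\lambda)$ distinct values. If $N$ and $Z$ are
symmetric, the same statement holds for $|w_1|,\ldots,|w_n|$, with $\ell_+$ in
place of $\ell$.
\end{theorem}

The theorem concerns exact equality of the weights, with no exceptional
coordinates. The levels themselves may vary with $n$. The proof does not give an
explicit $n_0$.

\medskip
\noindent{\em Proof of Theorem \ref{t:main}.}
Take any sequence of optimal designs with $n\to\infty$, and pass to a subsequence
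whose profile belongs to an extremal pair $(\lambda,\pi)$. We show that the
conclusions hold eventually along this subsequence. That suffices, because we can
start from a sequence that realizes the upper limit of the number of levels, or
from one on which proportionality fails.

By (\ref{e:basic}), $\lambda_j$ minimizes $(E_j+\Lambda_j(\mu))/\mu$ over $\mu>0$.
By (\ref{e:nu}), $\Lambda_j$ is smooth near $\lambda_j$. Hence
\begin{equation}\label{e:stat}
E_j=\lambda_j\Lambda_j'(\lambda_j)-\Lambda_j(\lambda_j),\qquad j=0,1.
\end{equation}
For a non-zero vector $\bb$ of any norm, define
\[
\Gamma(\bb)=q_0(\bb,\alpha_n)+q_1(\bb,\beta_n)-\sqrt{nP_s}\,\|\bb\|.
\]
From now on we omit the second argument of $q_j$. By (\ref{e:feas}),
$\Gamma(\bw)\le0$. On the other hand,
\begin{equation}\label{e:Gamma}
\Gamma(\bb)\ge0\quad\text{if $\ip{\bb}{\bX_1}$ has a continuous density that is
positive at $q_1(\bb)$.}
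\end{equation}
Otherwise the design $(\sqrt{nP_s}\,\bb/\|\bb\|,\bb,q_0(\bb))$ would be admissible
with $\PMD<\beta_n$.

\medskip
\noindent{\em Step 1: all weights lie in a fixed compact interval.}
Let $p_0=\min_{j,\pm}\Pr\{\pm X_j>0\}$ and $c_0=\ln(1+1/p_0)$. The clipped
variables satisfy $\bE[e^{\lambda_j\xi};\xi\ge0]\ge p_0$ and
$\bE[e^{\lambda_j\xi};\xi<0]\le1$. Therefore
\begin{equation}\label{e:pos}
\bE[e^{\lambda_j\xi};\,\xi\ge0]\ge e^{\lambda_jk_{j,R}(w)},\qquad
k_{j,R}(w)=\frac{c_{j,R}(\lambda_j,w)-c_0}{\lambda_j}.
\end{equation}
Choose $\epsilon>0$ smaller than both limits of $\Psi_\lambda(w)/w^2$. The set
\[
\{w:\ \Psi_\lambda(w)\le\epsilon w^2+c_0/\lambda_0+c_0/\lambda_1\}
\]
is a compact subset of the domain of $\Psi_\lambda$, and it contains $0$ and
$\calS(\lambda)$. Let $J$ be a compact interval in that domain whose interior
contains this set. For some $R$,
\begin{equation}\label{e:out}
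k_{0,R}(w)+k_{1,R}(w)\ge(\sqrt{P_s}/2+\epsilon)w^2\qquad\text{for all }w\notin J.
\end{equation}
Indeed, by (\ref{e:clip2}) this holds for all $|w|\ge w_0$ once $R$ and $w_0$ are
large. On the compact set $[-w_0,w_0]\setminus\operatorname{int}J$, the left side
is continuous and increases with $R$ to a limit strictly above the right side. A
finite subcover then gives a single $R$.

Suppose that $\calO=\{t:w_t\notin J\}$ is non-empty along a subsequence. Put
$\Delta=\sum_{t\in\calO}w_t^2$. By (\ref{e:nu}), $\Delta=o(n)$. Since $0$ is
interior to $J$, we have $\sum_{t\in\calO}(1+w_t^2)=O(\Delta)$. Let $\bb$ be $\bw$
with the entries in $\calO$ replaced by zero. By (\ref{e:stat}), Lemma
\ref{l:saddle} applies to $\bb$ for both values of $j$. In particular,
$\Gamma(\bb)\ge0$.

Put $y_j=\sum_{t\in\calO}k_{j,R}(w_t)-\epsilon\Delta/4$, which is $O(\Delta)$.
Condition on the noise samples in $\calO$, and keep only the event that all their
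$\xi_t$ are non-negative. On this event $\sum_{t\in\calO}\xi_t=O(\Delta)$. Hence
(\ref{e:hazard}) and (\ref{e:pos}) give
\[
\frac{\Pr\{\ip{\bw}{\bX_j}>q_j(\bb)+y_j\}}{\Pr\{\ip{\bb}{\bX_j}>q_j(\bb)\}}
\ge e^{-\lambda_jy_j-o(1)\Delta}\prod_{t\in\calO}\bE[e^{\lambda_j\xi_t};\xi_t\ge0]
\ge e^{(\lambda_j\epsilon/4-o(1))\Delta}>1.
\]
Thus $q_j(\bw)\ge q_j(\bb)+y_j$. Also,
$\sqrt{nP_s}(\|\bw\|-\|\bb\|)=(\sqrt{P_s}/2+o(1))\Delta$. By (\ref{e:out}),
\[
\Gamma(\bw)\ge\Gamma(\bb)+(\epsilon/2-o(1))\Delta>0,
\]
a contradiction. So $\bw\in J^n$ eventually. Lemma \ref{l:saddle} now applies to
$\bw$ itself, and $\Gamma(\bw)=0$. Equality in (\ref{e:feas}) forces
$\bs=\sqrt{P_s}\,\bw$.

\medskip
\noindent{\em Step 2: all weights approach $\calS(\lambda)$.}
Suppose, after permuting coordinates and passing to a subsequence, that
$w_1\to a$. Let $\bb$ be $\bw$ with its first entry replaced by zero, and let
$\be$ be the first coordinate vector. Let $u_n\to u$ in $J$. Apply
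(\ref{e:saddle}) with $h_n=M_j(zu_n)/z$ and with $h_n=1/z$. For each fixed $y$,
the ratio of the tails of $\ip{\bb+u_n\be}{\bX_j}$ and $\ip{\bb}{\bX_j}$ at
$q_j(\bb)+y$ then tends to $M_j(\lambda_ju)$. By (\ref{e:hazard}),
\[
q_j(\bb+u_n\be)=q_j(\bb)+C_j(\lambda_ju)/\lambda_j+o(1).
\]
It follows that $\Gamma(\bb+u_n\be)=\Gamma(\bb)+\Psi_\lambda(u)+o(1)$. By
(\ref{e:Gamma}), $\Gamma(\bw)=0\le\Gamma(\bb+u\be)$ eventually, for each $u\in J$.
Thus $\Psi_\lambda(a)\le\Psi_\lambda(u)$ on $J$, and $a\in\calS(\lambda)$. This
proves that
\begin{equation}\label{e:near}
\max_t\operatorname{dist}(w_t,\calS(\lambda))\to0.
\end{equation}

\noindent{\em Step 3: at most $m(a)$ distinct weights approach $a$.}
Fix a large $n$. By (\ref{e:decay}), the inversion integral for each tail can be
differentiated in the weights and in the threshold. The densities at the
quantiles are positive, so $q_0$ and $q_1$ are continuously differentiable near
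$\bw$. By (\ref{e:Gamma}), $\bw$ is a local minimizer of $\Gamma$. Hence
\begin{equation}\label{e:kkt}
\frac{\partial q_0}{\partial w_t}+\frac{\partial q_1}{\partial w_t}=\sqrt{P_s}\,w_t,
\qquad
\frac{\partial q_j}{\partial w_t}=
\frac{\int M_j'(zw_t)\prod_{r\ne t}M_j(zw_r)\,e^{-zq_j(\bw)}\dd y}
{\int\prod_rM_j(zw_r)\,e^{-zq_j(\bw)}\dd y}.
\end{equation}
The integrals may be taken on any vertical line with real part close to
$\lambda_j$.

Let $m=m(a)$, and suppose that $m+1$ distinct weights $w_1,\ldots,w_{m+1}$ tend to
$a$. We take the $m$-th divided difference of (\ref{e:kkt}). That is, we divide
equation $t$ by $\prod_{r\le m+1,\,r\ne t}(w_t-w_r)$ and sum over $t\le m+1$. The
right side becomes $\sqrt{P_s}$ if $m=1$, and zero otherwise.

Let $\bb$ be $\bw$ with these $m+1$ entries replaced by zero. Term $j$ on the left
becomes a ratio of two integrals of the form (\ref{e:saddle}), with
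$x_n=q_j(\bw)$. The multiplier in the denominator is $\prod_{r\le m+1}M_j(zw_r)$,
and the multiplier in the numerator is
\[
h_n(z)=\sum_{t\le m+1}M_j'(zw_t)\prod_{r\le m+1,\ r\ne t}\frac{M_j(zw_r)}{w_t-w_r}.
\]
We need a bound on $h_n$ that does not depend on the gaps between the weights. Put
$\phi_k(u)=u^kM_j(zu)$ for $0\le k<m$, and $\phi_m(u)=M_j'(zu)$. Then
\[
h_n(z)=\frac{\det\big(\phi_k(w_t)\big)_{t,k}}{\prod_{r<t\le m+1}(w_t-w_r)}
=\det\big(\phi_k[w_1,\ldots,w_t]\big)_{t,k},
\]
where square brackets denote divided differences. The first equality is expansion
along the last column, and the second follows by row operations. Each entry of the
last matrix has modulus at most $\sup_J|\phi_k^{(t-1)}|/(t-1)!$. The derivatives of
$M_j$ are bounded on vertical strips over compact subsets of $\calD_j$. Therefore
$|h_n(z)|\le c(1+|y|)^{m(m+1)}$.

For $z$ in a small complex neighborhood of $\lambda_j$, $h_n(z)$ equals
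$\prod_{r\le m+1}M_j(zw_r)$ times the $m$-th divided difference of
$u\mapsto C_j'(zu)$. So, as $n\to\infty$ and $z\to\lambda_j$,
\[
h_n(z)\to M_j(\lambda_ja)^{m+1}\,\lambda_j^m\,C_j^{(m+1)}(\lambda_ja)/m!.
\]
Lemma \ref{l:saddle} now applies to the numerator and the denominator, and gives
\[
\frac1{m!}\sum_{j=0}^1\lambda_j^mC_j^{(m+1)}(\lambda_ja)=\sqrt{P_s}\cdot1\{m=1\}.
\]
This says that $\Psi_\lambda^{(m+1)}(a)=0$, contrary to the definition of $m$.
Together with (\ref{e:near}), this bounds the number of levels by $\ell(\lambda)$.

If the noises are symmetric, changing the sign of any pair $(s_t,w_t)$ preserves
optimality. We may then take all $w_t\ge0$, so that only non-negative minimizers
occur. $\Box$

\medskip
The following is an exact counterpart of the convex case of
\cite[Theorem 2]{M22}. It also allows non-Gaussian background noise.

\begin{corollary}
Let $N$ and $Z$ be symmetric, and assume A1--A3 and $E_1>0$. Suppose that
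$C_0(\sqrt p)$ and $C(\sqrt p)$ are convex, and that one of them has a positive
second derivative at every $p>0$ in its domain. Then, for all large $n$, the
optimal signals are exactly the members of $\{-\sqrt{P_s},\sqrt{P_s}\}^n$.
\end{corollary}

\noindent{\em Proof.}
Let $\lambda$ be a maximizer. The function $\Psi_\lambda(\sqrt p)$ has a positive
second derivative for $p>0$ in its domain. By Jensen's inequality, $W=1$ gives an
extremal pair. By (\ref{e:support}), $p=1$ minimizes $\Psi_\lambda(\sqrt p)$.
Strict convexity now gives A4 and $\ell_+(\lambda)=1$. Apply Theorem \ref{t:main},
and note that all sign patterns perform equally. $\Box$

\section{The Number of Levels in Gaussian Background Noise}\label{s:gauss}

Let $N\sim\calN(0,\sigma^2)$, and let $Q$ be the standard Gaussian tail function.
For a given $\bw$ of any norm, the best signal and threshold give
\begin{equation}\label{e:gauss}
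\PMD=\Pr\{\ip{\bw}{\bX_1}>\theta_n\sqrt n\,\|\bw\|\},\qquad
\theta_n=\sqrt{P_s}-\frac{\sigma Q^{-1}(\alpha_n)}{\sqrt n}.
\end{equation}
Here $\theta_n\to\theta=\sqrt{P_s}-\sigma\sqrt{2E_0}$, and $E_1>0$ exactly when
$\theta>0$, which we assume.

The maximizer is now unique. Its first entry is $\lambda_0=\sqrt{2E_0}/\sigma$.
The number $\lambda_1^2$ maximizes the strictly concave function
$\theta\sqrt p-\hat\psi(p)$, where $\hat\psi$ is the lower convex envelope of
$\min\{C_1(\sqrt p),C_1(-\sqrt p)\}$. Condition A4 reads
$\lambda_1\tau_1^\pm>\theta$, and
$\lambda_1\Psi_\lambda(w)=C_1(\lambda_1w)-\lambda_1\theta w^2/2$. Write
$\calS=\calS(\lambda)$. Under A4, (\ref{e:support}) and (\ref{e:nu}) give
\begin{equation}\label{e:parab}
C_1(v)\ge\frac{\theta v^2}{2\lambda_1}+\frac{\lambda_1\theta}2-E_1,
\quad\text{with equality if and only if }v/\lambda_1\in\calS.
\end{equation}
Put $V(\nu)=\int\lambda_1^2w^2C_1''(\lambda_1w)\dd\nu$. Let $V$ be the maximum of
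$V(\nu)$ over probability measures on $\calS$ with second moment one.

\begin{theorem}\label{t:sharp}
Let $N$ be Gaussian. Assume A1--A4, $\theta>0$ and $\theta_n-\theta=o(n^{-1/2})$.
Then
\begin{equation}\label{e:sharp}
\beta_n=(1+o(1))\frac{\exp\{-nE_1-n\lambda_1(\theta_n-\theta)\}}{\sqrt{2\pi nV}},
\end{equation}
and two-valued designs attain $(1+o(1))\beta_n$. Every limit $\nu$ of the empirical
distributions of optimal correlators has $V(\nu)=V$.
\end{theorem}

For $\alpha_n=e^{-nE_0}$, the expansion of $Q$ gives
$n(\theta_n-\theta)=\ln(4\pi nE_0)/(2\lambda_0)+o(1)$. In this case
\[
\beta_n\sim(4\pi nE_0)^{-\lambda_1/(2\lambda_0)}\,(2\pi nV)^{-1/2}\,e^{-nE_1}.
\]

\noindent{\em Proof of Theorem \ref{t:sharp}.}
On $\calS$ we have $C_1'(\lambda_1w)=\theta w$. Hence
$\Lambda_1'(\lambda_1)=\theta$ for every $\nu$ on $\calS$ with second moment one.
If $\bw\in J^n$ has such a limit, Lemma \ref{l:saddle} shows that (\ref{e:gauss})
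equals $(1+o(1))e^{-I_n}/\sqrt{2\pi nV(\nu)}$. By Step 1, this applies along
subsequences of optimal designs. For these designs, (\ref{e:parab}) gives
\[
I_n\le nE_1+\frac{n\lambda_1(\theta_n^2-\theta^2)}{2\theta}
=nE_1+n\lambda_1(\theta_n-\theta)+o(1).
\]
This proves the lower bound in (\ref{e:sharp}), with $V(\nu)\le V$ in place of $V$.

The linear program that defines $V$ has two equality constraints, so it has a
solution $\nu^*$ with at most two atoms. Let $\bw$ take these values, with counts
within one of those prescribed by $\nu^*$. Then $\|\bw\|^2=n+O(1)$. The choice
$\mu=\lambda_1$ in the definition of $I_n$ gives
\[
I_n\ge nE_1+\lambda_1(\theta_n-\theta)\sqrt n\,\|\bw\|
-\frac{\lambda_1\theta}2(\|\bw\|-\sqrt n)^2
=nE_1+n\lambda_1(\theta_n-\theta)+o(1).
\]
This proves the upper bound. Comparing the two bounds gives $V(\nu)=V$. $\Box$

\medskip
We next show that, for symmetric noise, two magnitudes are generically exactly
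optimal. The meaning of ``generically'' is that the property holds after an
arbitrarily weak perturbation, for all but countably many strengths. Let $U_a$ be
the difference of two independent Poisson variables of mean $a/2$.

\begin{theorem}\label{t:generic}
Let $N$ be Gaussian. Let $Z=Z^\circ+U_a$, where $Z^\circ$ is symmetric, is
independent of $U_a$, and has a CGF with open domain. For all $a>0$ outside a
countable set, and whenever $\theta>0$, every optimal design has at most two
magnitudes for all large $n$.
\end{theorem}

\noindent{\em Proof.}
Assumptions A1 and A2 are immediate. Poisson tails are heavier than Gaussian, so A3
and A4 hold. Write $C_1(\sqrt p)=\psi_a(p)=\psi_0(p)+a\phi(p)$, where
$\phi(p)=\cosh\sqrt p-1$ has $\phi''>0$. The non-negative points of $\calS$
correspond to the minimizers of $\psi_a(p)-\kappa p$ over $p\ge0$, where
$\kappa=\theta/(2\lambda_1)$. By (\ref{e:nu}), at least one minimizer is positive.
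We have $\ell_+\le2$ unless one of the following three events occurs.

(i) A minimizer $p>0$ has $\psi_a''(p)=0$. Then also $\psi_a'''(p)=0$, so $a$ is a
critical value of $-\psi_0''/\phi''$.

(ii) Zero is a minimizer and $\kappa=\psi_a'(0)$. Then $\psi_a(p)-\psi_a'(0)p$ has a
multiple zero at a positive minimizer. So $a$ is a critical value of
$-[\psi_0(p)-\psi_0'(0)p]/[\phi(p)-\phi'(0)p]$.

(iii) There are three minimizers $p_1<p_2<p_3$.

An analytic function on an interval has countably many critical values, which
handles (i) and (ii). In case (iii), choose rationals with $p_1<r_1<p_2<r_2<p_3$.
Suppose that $a'>a$ has a triple $p_1',p_2',p_3'$, for some slope, separated by the
same rationals. Let $L$ and $L'$ be the two supporting lines. The function
$(\psi_{a'}-L')-(\psi_a-L)$ is strictly convex. It is non-positive at $p_1'$ and
$p_3'$, and non-negative at $p_2$, which is impossible. So each pair of rationals
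accounts for at most one $a$. Theorem \ref{t:main} completes the proof. $\Box$

\medskip
Exceptional noises do exist, and they show that the bound $\ell_+$ is attained.

\begin{theorem}\label{t:many}
Let $N\sim\calN(0,1)$, $E_0>0$ and $\sqrt{P_s}=\sqrt6+\sqrt{2E_0}$. For every
integer $\ell\ge2$, there are a symmetric $Z$ with a smooth density and levels
$\alpha_n$ with exponent $E_0$, for which A1--A4 hold, $\ell_+(\lambda)=\ell$, and:
\begin{enumerate}
\item For all large $n$, every optimal design has exactly $\ell$ magnitudes, all
non-zero.
\item If $\ell=2$, every sequence of admissible designs with weights in
$\{-c_n,0,c_n\}$ has $\limsup(-\frac1n\ln\PMD)<E_1$.
\end{enumerate}
\end{theorem}

Part 2 contradicts the balanced ternary conclusion of \cite[Section 3.2]{MM}. The
argument there combines the existence of a three-atom optimizer with the existence
of a symmetric optimizer, but symmetrization can add atoms. The mechanism in part 1
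is rounding: a few intermediate weights compensate for the fact that the numbers
of samples at the two main levels are integers.

\medskip
\noindent{\em Proof of Theorem \ref{t:many}.}
{\em The noise.} Put $r=\ell-2$, $\delta=4^{-r}/(4r+4)$, and
\[
\calA=\{1,2\}\cup\{1+2^{-i}:\ 1\le i\le r\}.
\]
Let $B(p)=S(p)\prod_{a\in\calA}(p-a)^2$, where $S$ is a polynomial that is positive
on $\mathbb R$. Let $\varphi_k$ be the $\calN(0,k)$ density. The function
$B(\mathrm d^2/\mathrm dz^2)\varphi_2$ is $\varphi_2$ times an even polynomial with
positive leading coefficient. Hence
$\varphi_1+\epsilon B(\mathrm d^2/\mathrm dz^2)\varphi_2$ is positive for small
$\epsilon>0$. Normalize it to be the density of $Z$. Then $\tau_1^\pm=3$ and
\[
C_1(v)=v^2+\chi(v^2)-\chi(0),\qquad \chi(p)=\ln\big(1+\epsilon B(p)e^{p/2}\big).
\]
The function $\chi$ is non-negative and vanishes exactly on $\calA$. The values of
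$S$ on $\calA$ can be any positive numbers: take a small constant plus the square of
an interpolating polynomial. We can therefore arrange, for some $d>0$, that
$4a^2\chi''(a)$ equals $d$ for $a\in\{1,2\}$, and equals $(1-\delta)d$ at the other
points of $\calA$.

Since $\theta=\sqrt6$, we have $\lambda_1^2=3/2$ and
$\calS=\{w:\lambda_1^2w^2\in\calA\}$. Thus A1--A4 hold and $\ell_+=\ell$. Suppose that
a ternary sequence attained $E_1$ along a subsequence. By (\ref{e:nu}), its limit
$\nu$ would be supported on $\{-1,1\}\cap\calS$. This set is empty when $r=0$, which
proves part 2.

\medskip
\noindent{\em An expansion to order $1/n$.}
We shall choose $\vartheta=n\theta_n^2/4$ of the form $3n/2+O(1)$. This defines
$\alpha_n$, for large $n$, through (\ref{e:gauss}). Define $g$ by
$g(v^2)=v^2C_1''(v)$. On $\calA$ we have $g(a)=2a+4a^2\chi''(a)$. Hence $V=3+d$.
Among measures on non-negative weights, $V$ is attained only by the measure $\nu^*$
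under which $\lambda_1^2w^2$ equals $1$ or $2$ with equal probabilities. Take all
weights non-negative. By Theorem \ref{t:sharp}, the empirical distributions of
optimal correlators converge to $\nu^*$.

For $\|\bw\|^2=n$ and $\mu>0$, put $p_t=\mu^2w_t^2$ and
\[
F=\Big(\sqrt{\textstyle\sum_tp_t}-\sqrt\vartheta\Big)^2+\sum_t\chi(p_t)
-\frac12\ln\frac{\sum_tg(p_t)}{nV}.
\]
We claim that every sequence $\bw\in J^n$ with limit $\nu^*$ satisfies
\begin{equation}\label{e:second}
\ln\PMD=A_n+\min_\mu F+o(1/n).
\end{equation}
Here $\mu$ ranges over a small fixed neighborhood of $\lambda_1$, and $A_n$ does not
depend on $\bw$.

To see this, let $\kappa_i$ be the $i$-th derivative of $\sum_tC_1(\mu w_t)$ at the
saddle point $\mu_n$. By (\ref{e:decay}), the range $|y|>n^{-2/5}$ is negligible in
the inversion integral. Taylor expansion on the remaining range gives
\[
\PMD=\frac{e^{-I_n}}{\mu_n\sqrt{2\pi\kappa_2}}
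\Big[1+\frac{\kappa_4}{8\kappa_2^2}-\frac{5\kappa_3^2}{24\kappa_2^3}
-\frac{\kappa_3}{2\mu_n\kappa_2^2}-\frac1{\mu_n^2\kappa_2}+o(1/n)\Big].
\]
The logarithm of the first factor is
$F(\mu_n)-\vartheta-n\chi(0)-\frac12\ln(2\pi nV)$. The bracket is $1+(b+o(1))/n$,
where $b$ depends only on $\nu^*$. Also, $F'(\mu_n)$ converges to a limit $b'$ that
depends only on $\nu^*$, and $F''/n\to\Lambda_1''>0$ uniformly near $\lambda_1$.
Hence $\min_\mu F=F(\mu_n)-(b'^2+o(1))/(2n\Lambda_1''(\lambda_1))$. This proves
(\ref{e:second}).

\medskip
\noindent{\em Reduction to an integer problem.}
Consider vectors with $p_t=a_t+e_t$, where $a_t\in\calA$, $\max_t|e_t|\to0$ and
$\frac1n\sum_tp_t\to3/2$. By (\ref{e:near}), this includes optimal designs at their
minimizing $\mu$. Put
\[
m=\sum_ta_t-\vartheta,\qquad k=\#\{t:a_t\notin\{1,2\}\},\qquad u=n\sum_te_t^2.
\]
Then
\[
\sum_tg(p_t)-nV=2\vartheta-3n+2m-d\delta k+\sum_tg'(a_t)e_t+O(u/n).
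\]
Using $\ln(1+y)\le y$, we obtain
\begin{align}
nF+\frac{2\vartheta-3n}{2V}\ \ge\ &(1-o(1))\Big[\frac{(m+\sum_te_t)^2}6
+\frac n2\sum_t\chi''(a_t)e_t^2\Big]\nonumber\\
&+\frac{d\delta k-2m-\sum_tg'(a_t)e_t}{2V}.\label{e:quad}
\end{align}
If $m,k,u$ are bounded, equality holds up to $o(1)$. Since $\sum_t|e_t|\le\sqrt u$,
the right side tends to infinity with $|m|+k+u$. Designs with bounded $m,k,u$ exist,
and their limit is $\nu^*$. By (\ref{e:second}), $m,k,u$ are therefore bounded for
optimal designs.

Each of the classes $a_t=1$ and $a_t=2$ then has $n/2+O(1)$ members. Let $y_1$ and
$y_2$ be the sums of $e_t$ over these classes. The other $e_t$ contribute $o(1)$ to
the sums that are linear in $e_t$. By the Cauchy--Schwarz inequality, the right side
of (\ref{e:quad}) is at least $H(m)+d\delta k/(2V)-o(1)$, where
\begin{align*}
H(m)&=\min_{y_1,y_2}\Big[\frac{(m+y_1+y_2)^2}6+\frac{dy_1^2}4+\frac{dy_2^2}{16}
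-\frac{2m+g'(1)y_1+g'(2)y_2}{2V}\Big]\\
&=H_0+\frac{d\,(m-m_0)^2}{6d+20}.
\end{align*}
The constants $H_0$ and $m_0$ depend only on the noise. Every pattern $(a_t)$ with
bounded $m$ and $k$ attains this bound up to $o(1)$. It suffices to spread the
minimizing $y_1,y_2$ evenly over the two main classes, and to set the other $e_t$ to
zero.

Now choose $\vartheta=\lfloor3n/2\rfloor+1-2^{-r}-m_0$. Then $m-m_0$ is always a
multiple of $2^{-r}$. Use each intermediate level once, the level $2$ exactly
$\lfloor n/2\rfloor$ times, and the level $1$ otherwise. This pattern has $m=m_0$ and
$k=r$. Our choice of $\delta$ ensures that
\[
\frac{d\delta r}{2(3+d)}<\frac{d\,4^{-r}}{6d+20}.
\]
So, for large $n$, an optimal design has $m=m_0$ and $k\le r$.

If it uses the level $1+2^{-i}$ exactly $k_i$ times, then $\sum_ik_i\le r$ and
$\sum_ik_i2^{-i}\equiv1-2^{-r}\pmod1$. Each binary carry reduces the number of terms
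in this sum, and the binary expansion of $1-2^{-r}$ has $r$ ones. Thus every $k_i$
equals one. All $\ell$ levels occur, and Theorem \ref{t:main} allows no more. $\Box$

\section{Optimality of a Single Pulse}\label{s:pulse}

We turn to the concave case of \cite[Theorem 2]{M22}, in which A4 fails. Here the
exponent says little about the design. For bounded $Z$, for example, every
full-power matched design supported on $o(n)$ samples has the same exponent. The
true MD probability singles out the pulse.

\begin{theorem}\label{t:pulse}
Let $N\sim\calN(0,\sigma^2)$. Let $Z$ be symmetric, with $C(\sqrt p)$ finite, concave
and not linear on $[0,\infty)$. There is a constant $x_0$, depending only on the two
noise distributions, with the following property. For every $n$, $P_s$ and FA level
$\alpha\in(0,1)$ with
\[
x=\sqrt{nP_s}-\sigma Q^{-1}(\alpha)\ge x_0,
\]
the optimal signals are exactly those with one entry equal to $\pm\sqrt{nP_s}$ and
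all other entries zero. The optimal correlator is proportional to the signal.
\end{theorem}

The theorem covers binary and uniform $Z$, by the product expansions of $\cosh$ and
$\sinh$. Some lower bound on $x$ is necessary. If $Z=\pm z_0$ with $z_0\gg\sigma$, and
$x=z_0/2$, then a pulse has $\PMD\approx1/2$, whereas two equal weights give
$\PMD\approx1/4$.

\medskip
\noindent{\em Proof of Theorem \ref{t:pulse}.}
In this proof $\|\bw\|=1$. Put $F_{\bw}(x)=\Pr\{\ip{\bw}{\bX_1}>x\}$ and
$F(x)=\Pr\{X_1>x\}$. These tails are strictly decreasing. So the best signal for $\bw$
is $\sqrt{nP_s}\,\bw$, and its MD probability is $F_{\bw}(x)$. We must show that
$F_{\bw}(x)>F(x)$ for $x\ge x_0$, unless $\bw$ is a pulse.

Write $C_1(\sqrt p)=\tau p/2+D(p)$, where $\tau\ge\sigma^2$ and $D(p)=o(p)$ as
$p\to\infty$. The function $D$ is concave, analytic and not linear. Hence it is
strictly concave and increasing, with $D(0)=0$ and $D'(p)\to0$. The function
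$G(p)=D(p)-pD'(p)$ is positive and increasing for $p>0$. The CGF of $\ip{\bw}{\bX_1}$
is
\[
K_{\bw}(v)=\tau v^2/2+D_{\bw}(v^2),\qquad D_{\bw}(p)=\sum_tD(pw_t^2)\ge D(p).
\]
Concavity also gives $\sigma^2\le K_{\bw}''\le C_1''(0)$.

Let $\mu_{\bw}$ attain $I_{\bw}(x)=\max_\mu[\mu x-K_{\bw}(\mu)]$. Then $\mu_{\bw}/x$ lies
between two positive constants. Let $f_{\bw}$ be the density of $\ip{\bw}{\bX_1}-x$
under the tilt $\mu_{\bw}$. It is the convolution of $\calN(0,\sigma^2)$ with a zero-mean
law of bounded variance. So $f_{\bw}$ is uniformly bounded and uniformly Lipschitz, and
$f_{\bw}(0)\ge c$ by Jensen's inequality. Uniformly in $\bw$ and $n$,
\begin{equation}\label{e:unif}
F_{\bw}(x)=e^{-I_{\bw}(x)}\int_0^\infty e^{-\mu_{\bw}y}f_{\bw}(y)\dd y
=\frac{e^{-I_{\bw}(x)}}{\mu_{\bw}}\big(f_{\bw}(0)+O(1/x)\big).
\end{equation}
We write $I$ for $I_{\bw}$ when $\bw$ is a pulse.

Suppose that the theorem fails. Then there are a sequence $x\to\infty$ and unit vectors
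$\bw$, of any dimensions and not pulses, with $F_{\bw}(x)\le F(x)$. We may assume that
$w_1=\max_t|w_t|$. Put $\epsilon=\sqrt{1-w_1^2}>0$. Along a subsequence, one of two cases
occurs.

\medskip
\noindent{\em Case 1: $\epsilon x\to\infty$.}
Split the coordinates into two groups with energies $\gamma\le1-\gamma$, where
$\gamma\ge\min\{\epsilon^2,1/3\}$. If $w_1^2\ge1/3$, the first coordinate alone can serve
as one group. Otherwise, add coordinates to a group until its energy reaches $1/3$. With
$p=\mu_{\bw}^2$, concavity gives
\begin{equation}\label{e:gap}
I(x)-I_{\bw}(x)\ge D_{\bw}(p)-D(p)\ge D(\gamma p)+D((1-\gamma)p)-D(p)\ge G(\gamma p).
\end{equation}
The left side is bounded above, by (\ref{e:unif}) and $F_{\bw}(x)\le F(x)$. Since
$\gamma p\to\infty$, the function $G$ is bounded. Then $D(p)=p\int_p^\infty G(u)u^{-2}\dd u$
is bounded, and by (\ref{e:gap}) so is $D_{\bw}(\mu_{\bw}^2)$.

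By concavity, $D_{\bw}'=O(\mu_{\bw}^{-2})$ on $[\mu_{\bw}^2/2,\infty)$. It follows that
$\mu_{\bw}\sim x/\tau$ and that, for each fixed $h$,
\[
K_{\bw}(\mu_{\bw}+h)-K_{\bw}(\mu_{\bw})-hx\to\tau h^2/2.
\]
So the tilted laws converge to $\calN(0,\tau)$. Their densities are uniformly Lipschitz,
and hence $f_{\bw}(0)\to(2\pi\tau)^{-1/2}$. The same conclusions hold for the pulse. Now
(\ref{e:unif}) and (\ref{e:gap}) give $\liminf F_{\bw}(x)/F(x)\ge e^{G(1)}>1$, a
contradiction.

\medskip
\noindent{\em Case 2: $\epsilon x$ is bounded.}
The function $Q(u)e^{u^2/2}=(2\pi)^{-1/2}\int_0^\infty e^{-uv-v^2/2}\dd v$ is log-convex.
Since $F(y)=\bE Q((y-Z)/\sigma)$, the function $F(y)e^{y^2/(2\sigma^2)}$ is a mixture of
log-convex functions, and is itself log-convex. With $\zeta=-F'(x)/F(x)$, this yields
\begin{equation}\label{e:semi}
F(x+y)\ge F(x)\exp\{-\zeta y-y^2/(2\sigma^2)\}\qquad\text{for all real }y.
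\end{equation}
Since $D'\to0$, we have $I'(x)\sim x/\tau$. Taking $y=\pm1$ in (\ref{e:semi}) and using
(\ref{e:unif}) shows that $\zeta\sim x/\tau$.

Put $\rho=\epsilon/w_1$, and write $\ip{\bw}{\bX_1}=w_1(X+\rho U)$. Here $X$ is the first
noise sample, and $U$ is a unit-norm combination of the others. Since
$1/w_1=\sqrt{1+\rho^2}\le1+\rho^2/2$,
\[
F_{\bw}(x)\ge\bE F(x+Y),\qquad Y=x\rho^2/2-\rho U.
\]
Tilt the law of $U$ by $e^{\zeta\rho U}$. Because $\zeta\rho$ is bounded, $U$ has bounded
mean and variance under this tilt, and $Y$ has second moment $O(\rho^2)$. The CGF of $U$
is at least $C_1$. Apply (\ref{e:semi}), and then Jensen's inequality under the tilted
law, to get
\[
\ln\frac{F_{\bw}(x)}{F(x)}\ge C_1(\zeta\rho)-\frac{\zeta x\rho^2}2-O(\rho^2)
=D(\zeta^2\rho^2)-o(\zeta^2\rho^2).
\]
The ratio $D(p)/p$ is bounded away from zero on bounded intervals. So the right side is
eventually positive, which is again a contradiction. $\Box$

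\medskip
\noindent{\em Comment 2.}
When A1--A3 hold but neither A4 nor the hypotheses of Theorem \ref{t:pulse} do, Theorem
\ref{t:exp} still gives the optimal exponent. We have not determined the exact optimizers
in that case.

\end{document}
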